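# How Many PCDs Are Needed to Confirm a Local Causal Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCD-path algorithm of Zhou et al. (2010) learns the causal network around a target by computing sets of parents, children and some descendants (PCDs). It stops when the remaining undirected edges are enclosed by arrows. We ask how early any algorithm can stop. We assume faithfulness, no hidden variables and exact independence tests, and we count all tests sharing one endpoint as a single PCD. Once the arrows of the local network have been found, stopping is valid exactly when the processed nodes satisfy a graphical condition, which on undirected trees says that they form a resolving set. This gives a lower bound $s$ for every network. With unrestricted conditioning sets and computation, an expected $O(s(\Delta+\log n)\log n)$ further PCDs suffice for $n$ nodes of maximum degree $\Delta$, and the factor $\Delta$ is unavoidable.

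**Keywords:** Causal network, Local structural learning, Stop rule, Lower bound

## 1. Introduction

A local learning algorithm has two jobs. It must find the arrows near its target, and it must make sure that the remaining edges cannot be oriented. The second job can take it far from the target. The PCD-path algorithm of Zhou et al. (2010), which extends that of Yin et al. (2008), follows every undirected path out of the local network until it meets an arrow. Its authors report the number of PCDs as a measure of cost, for instance 212 PCDs for a local network of 136 nodes. Related sequential methods were given by Wang et al. (2014) and Gao and Ji (2015), and Gupta et al. (2023) use distant colliders to find arrows sooner.

The closest work on stopping is that of Loranchet and Assaad (2025). They describe what PC-style tests at the nodes of a ball reveal, and they give a criterion for stopping their own ball-by-ball procedure at the earliest iteration. Zhang et al. (2024) and Franquesa Monés et al. (2026) prove lower bounds on the number of individual tests needed for a whole network. These results do not say which PCDs are indispensable when the nodes and tests may be chosen freely.

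In this paper we answer that question for the second job. First, we give a necessary and sufficient condition for stopping after the arrows have been found, valid for every network, target and depth. It yields a lower bound for each individual network. Second, we give an algorithm that does this job within a factor $O((\Delta+\log n)\log n)$ of the lower bound, and we show that a factor of order $\Delta$ is necessary. PCD-path can be off by a factor of order $n$ when $\Delta=2$. Third, we show that such savings require conditioning on distant variables. Without it, and for bounded degree, a constant fraction of the undirected region must be processed, much as Zhou et al. prescribe. Our upper bound concerns only the number of PCDs, and not running time or sample size.

Section 2 gives the stop condition and the algorithm. Section 3 states the theorems, Section 4 applies them to particular networks, and Section 5 concludes. All proofs are in the Appendix.

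## 2. Confirming a local structure with few PCDs

Let $G$ be a directed acyclic graph (DAG) on a set $U$ of $n$ nodes, with maximum degree $\Delta$. Throughout, the distribution is faithful to $G$ and tests are exact, so $x\perp y\mid Z$ means d-separation. A node counts as its own ancestor and descendant, and $Z+x$ means $Z\cup\{x\}$.

Fix a target $T$ and a depth $k\ge1$. Nodes within distance $k-1$ of $T$ are *inner*, and $B$ is the set of nodes within distance $k$. The *essential graph* directs the edges on which all DAGs Markov equivalent to $G$ agree. Its undirected edges connect the nodes into *chain components*. The *local network* $L(G)$ consists of the edges of the essential graph that have an inner endpoint. A *local component* is a chain component containing an inner node. PCD-path finds the PCD of every node in every local component.

**Calls.** Procedures for finding $PCD(w)$, such as MMPC (Tsamardinos et al., 2006), use tests of the form $w\perp y\mid Z$. We let one *call* at $w$ return the outcomes of all such tests. A lower bound on calls therefore holds however PCDs are obtained from test outcomes.

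A DAG $G'$ *agrees* with $G$ on a set $V$ if the calls at $V$ return the same outcomes in both. The set $V$ is *decisive* if $L(G')=L(G)$ for all such $G'$. An algorithm, possibly randomized, is *correct* if it returns $L(G)$ with probability one for every DAG $G$. A correct algorithm can stop only when its called nodes form a decisive set.

The calls at $V$ determine the adjacencies and v-structures of the induced subgraph $G[V]$. Arrows of its essential graph are also essential in $G$, since equivalent DAGs induce equivalent subgraphs. We say that $V$ is *ripe* if $B\subseteq V$ and the essential graph of $G[V]$ contains all arrows of $L(G)$. Supersets of ripe sets are ripe. Once PCD-path has processed a ripe set, its later PCDs serve only to confirm the answer.

**Splitting.** Let $a,b$ be distinct nodes of a chain component $K$. If they are adjacent, let $G_{ab}$ be an equivalent DAG obtained by reorienting $K$ so that $a$ and $b$ come first in $K$. Otherwise let $G_{ab}=G$. Let $U_{ab}$ be the set of nodes that do not descend, in $G_{ab}$, from a common child of $a$ and $b$.

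A node $w$ *splits* $\{a,b\}$ if $w\in\{a,b\}$, or if for some $Z$ with $w\notin Z$ and $Z+w\subseteq U_{ab}\setminus\{a,b\}$ exactly one of
$$w\perp a\mid Z+b,\qquad w\perp b\mid Z+a$$
holds. Let $R_{ab}$ be the set of such nodes. A set splits the pair if it meets $R_{ab}$. Define
$$s=\min\{|S|: B\cup S\text{ splits every pair in every local component}\}.$$
A pair is *basic* if its nodes are adjacent or are separated in $K$ by their common neighbours.

The algorithm takes a search order on $U$, such as the order in which PCD-path processes nodes, continued arbitrarily after PCD-path stops. Part 1 looks for the arrows and Part 2 tries to confirm them. The weights in Part 2 follow the doubling method for online set cover (Alon et al., 2009).

**Algorithm 1: Local structural learning with early confirmation**

*Part 1: Find the arrows.* For $i=1,2,\dots$, call the set $V_0$ of the first $\min(2^i,n)$ nodes in the search order. If $B\subseteq V_0$, run Part 2 afresh, abandoning it if it needs more than $2^i$ calls.

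*Part 2: Confirm the undirected edges.* Set $V=V_0$ and $\lambda(w)=1/n$ for all $w$. Each node called is added to $V$. Let $\mathcal G(V)$ be the set of DAGs that agree with $G$ on $V$ and for which $V_0$ is ripe. All its members have the same local network $L_0$. Repeat the following steps.

1. If $\mathcal G(V)$ is empty, abandon Part 2. If $V$ splits all pairs in all local components of all members, **return** $L_0$.
2. Choose a member, an inner node $t$, and an unsplit basic pair $\{a,b\}$ in the component of $t$. Make the choice that minimizes $r$, the larger of the distances from $t$ to $a$ and $b$ within that component. Let $c_a,c_b$ precede $a,b$ on shortest such paths. Set $V^-=V$. Call $a,b,c_a,c_b$ and all neighbours of $c_a$ and $c_b$.
3. Find a pair $e\subseteq V$ that lies in the component of $t$ in every member of $\mathcal G(V)$ and has $R_e\cap V^-=\emptyset$. (By Lemma 9, $R_e$ is the same in all members.) If there is no member or no such pair, abandon Part 2.
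4. Call each $w\in R_e$ independently with probability $\min(1,\lambda(w))$. Then double $\lambda(w)$ for all $w\in R_e$.

**Example.** Let the essential graph be an undirected path $T-x_1-\dots-x_m$ with two leaves $a,b$ attached to $x_m$, and let $k=1$. PCD-path processes all $m+3$ nodes. The target splits every pair except $\{a,b\}$, which is split only by $a$ and $b$. By Theorem 1 below, the three calls at $T,x_1,a$ suffice. The $m+1$ calls at $T,x_1,\dots,x_m$ do not, because they cannot exclude the v-structure $a\to x_m\leftarrow b$.

## 3. Theoretical results for the number of PCDs

The assumptions of Section 2 remain in force. We begin with the exact stop condition.

**Theorem 1** *Let $B\subseteq V$.*

*(i) If $V$ is decisive, then it splits every pair in every local component.*

*(ii) If $V$ is ripe and splits all these pairs, then it is decisive.*

*In particular, every correct algorithm makes at least $s$ calls outside $B$ on $G$.*

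A best splitting set depends on the unknown network. The next theorem bounds the cost of not knowing it.

**Theorem 2** *Algorithm 1 is correct. From a ripe set and without a budget, Part 2 returns $L(G)$ after an expected $O(s(\Delta+\log n)\log n)$ further calls. If $N$ is the length of the shortest ripe initial segment of the search order, then Algorithm 1 makes an expected*
$$O\big(N+s(\Delta+\log n)\log n\big)$$
*calls.*

Suppose that $B$ is ripe, as it is when $L(G)$ has no arrows, and that the search starts with $B$. Then Algorithm 1 is within a factor $O((\Delta+\log n)\log n)$ of every correct algorithm that calls $B$, even one tailored to $G$. Neither the search term nor the factor $\Delta$ can be dropped.

**Theorem 3** *Let $k=1$ and fix a correct algorithm.*

*(i) For every $n=2^h-1\ge7$, there is a network with $\Delta=3$ and $s=0$ on which it makes at least $(n+1)/8$ calls in expectation.*

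*(ii) For every $\Delta\ge3$, there is a network of maximum degree $\Delta$ with $B$ ripe, $|B|=2$ and $s\le1$ on which it makes at least $\Delta/3$ calls in expectation.*

Finally, consider algorithms that read only some outcomes of each call. Conditioning on neighbours of $w$, or on its Markov blanket, corresponds to $\rho=1$ or $\rho=2$ below.

**Theorem 4** *Suppose that a correct algorithm, run on $G$, calls $V\supseteq B$ and reads at each $w\in V$ only tests whose conditioning sets lie within distance $\rho$ of $w$. Then $|V|\ge |K|/(\Delta+1)^{\rho+2}$ for every local component $K$.*

## 4. Comparison on particular networks

The stop condition is explicit for networks without v-structures. A set is *resolving* if distinct nodes have distinct vectors of distances to it (Slater, 1975). Resolving sets also govern the verification of undirected networks by shortest-path queries (Beerliova et al., 2005), whose comparison of discovery with verification we have borrowed.

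**Corollary 5** *Let $G$ be connected and have no v-structure, and let $B\subseteq V$.*

*(i) If the skeleton is a tree, then $V$ is decisive exactly when it is resolving.*

*(ii) If the skeleton is 2-connected, then $V$ is decisive exactly when it is a vertex cover and the nodes outside it have distinct neighbourhoods.*

On all these networks PCD-path finds $n$ PCDs. Table 1 lists some decisive sets for $k=1$.

| Skeleton | Target | Decisive set | Size |
|---|---|---|---|
| Path | an end | $B$ | $2$ |
| Complete binary tree, $n\ge7$ | the root | $B$ and one leaf of each sibling pair | $3+(n+1)/4$ |
| Clique, with one extra node joined to each subset of size at least 2 | a node of degree 2 | the clique and $T$ | $1+\log_2(n+1)$ |

Table 1: Decisive sets given by Corollary 5.

In general the most useful PCD need not lie on any undirected path. Take $k=1$ and any connected network $K$ without v-structures that contains $T$. Add a node $z$ and, for each $x\in K$, a node $y_x$ with $x\to y_x\leftarrow z$. Then $z$ splits every pair $\{a,b\}$ of $K$, using $Z=\{y_a\}$. So $B+z$ is decisive, however large $K$ is.

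## 5. Conclusion

Once the local arrows are known, the splitting condition says exactly when a search may end. It limits every possible improvement of the PCD-path stop rule, and for bounded degree the limit can be approached within a factor $O(\log^2 n)$. Our algorithm searches over all consistent DAGs and uses long-range tests, which may have little power in finite samples. We leave open whether the logarithmic factors are needed and whether the computation can be made efficient.

## Appendix

### A.1 Preliminaries

We write $Pa$, $An$ and $De$ for parents, ancestors and descendants. For an ancestral set $A$, meaning $An(A)=A$, the moral graph $M(A)$ is the skeleton of $G[A]$ with any two parents of a node joined. We write $An'$ and $M'$ for these notions in $G'$.

**(F1)** We have $X\perp Y\mid Z$ exactly when $Z$ separates $X$ from $Y$ in $M(An(X\cup Y\cup Z))$ (Lauritzen et al., 1990). So separation in the moral graph of a larger ancestral set implies independence. A walk whose colliders lie in $An(Z)$ and whose other nodes avoid $Z$ implies dependence.

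An induced path $Q$ of $M(A)$ becomes a walk of $G$ when each added edge is routed through a common child of its ends. Since $Q$ is induced, these children lie outside $Q$ and no node of $Q$ is a collider. Hence the ends of $Q$ are dependent given any set that contains these children and avoids $Q$.

**(F2)** D-separation satisfies composition and weak transitivity (Pearl, 1988). The latter says that $w\perp b\mid Z$, $\;w\perp b\mid Z+q$ and $w\not\perp q\mid Z$ imply $q\perp b\mid Z$. All three premises are tests at $w$, so the conclusion holds in every DAG that agrees with $G$ at $w$.

**(F3)** Call a set $K$ *free* if $G[K]$ is connected, has no v-structure, and all its nodes have the same set $P$ of parents outside $K$. Its skeleton is then chordal, and no directed path leaves $K$ and returns. Reorienting $K$ acyclically without v-structures gives an equivalent DAG. A chordal graph has such an orientation with any given clique first, in any order. The chain components are the maximal free sets. See Andersson et al. (1997) and Wienöbst et al. (2021). We extend the definition of splitting to free sets.

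**(F4)** If $A$ is ancestral and meets a free set $K$, then $A\cup K$ is ancestral. Adding the nodes of $K\setminus A$ in topological order joins each to a clique of the current moral graph. So $M(A)$ is an induced subgraph of $M(A\cup K)$, with the same separations among its nodes. Also, $M(An(K))$ induces the skeleton on $K$.

**(F5)** A connected DAG without v-structures has one source, since a shortest path between two sources would contain a v-structure. Let an edge $ab$ come first in $K$, and let $D$ be a component of $K-\{a,b\}$. If a node of $D$ is a child of $a$, so are its parents in $D$, and hence so is the source of $D$. The same holds for $b$. Thus $K\cap U_{ab}$ consists of $a$, $b$ and the components adjacent to only one of them. For nonadjacent $a,b$ we have $K\subseteq U_{ab}$. In both cases $U_{ab}$ does not depend on the orientation chosen for $K$.

**Lemma 1** *A node $w$ splits $\{a,b\}$ exactly when the following holds, after exchanging $a$ and $b$ if necessary. There are an ancestral set $A\subseteq U_{ab}$ of $G_{ab}$ containing $b$, and a path $Q$ from $w$ to $a$ in $M(A)-b$, such that no node of $Q-a$ is adjacent to $b$ in $M(A)$. We may take $Q$ induced and, for nonadjacent $a,b$, take $A\supseteq K$.*

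**Proof** For $w=a$ use the trivial path. Otherwise, if $w\not\perp a\mid Z+b$ and $w\perp b\mid Z+a$, apply (F1) with $A=An(Z\cup\{w,a,b\})$. Conversely, shorten $Q$ to an induced path and put $Z=A\setminus(Q+b)$. Then (F1) gives these two outcomes. The last claim follows from (F4). ■

Two special cases concern a node $w\in K$.

**(S1)** It splits an edge $ab$ exactly when $w\in U_{ab}$. If it lies in a component $D$ adjacent only to $a$, use $A=An(\{a,b\})\cup D$.

**(S2)** It splits a nonadjacent pair if a path in $K$ from $w$ to $\{a,b\}$ avoids their common neighbours. Use a shortest such path and $A=An(K)$.

### A.2 Sufficiency

Part (ii) of the next lemma uses a known principle: a node whose addition destroys an independence is not an ancestor of the nodes in that test (Claassen and Heskes, 2011; Gupta et al., 2023).

**Lemma 2** *Let $G'$ agree with $G$ at $w$. Let $A$ be ancestral in $G$, let $Q$ be an induced path of $M(A)$ starting at $w$, and let $b\in A\setminus Q$ have no neighbour on $Q$ in $M(A)$. Put $A'=An'(A)$.*

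*(i) The node $b$ has no neighbour on $Q$ in $M'(A')$.*

*(ii) If $z\notin A$ is reached in $G$, both from $b$ and from a node of $Q$, by directed paths that leave $A$ at their first step, then $z\notin A'$.*

**Proof** Put $Z=A\setminus(Q+b)$. By (F1), $w\perp b\mid Z$, and the premises of (F2) hold for each $q\in Q-w$. By composition, $Q\perp b\mid Z$ in $G'$. So $Z$ separates $Q$ from $b$ in $M'(A')$, which proves (i). If $z\in A'$, it follows that $w\perp b\mid Z+z$ in $G'$. But in $G$ the walk along $Q$, down to $z$ and up to $b$ is active given $Z+z$. ■

In Lemmas 3–6, $V$ is ripe, $G'$ agrees with $G$ on $V$, and $K$ is a local component with inner node $t$ and parent set $P$. Note that $P+t\subseteq V$.

**Lemma 3** *In $G'$, every $x\in K$ satisfies $x\perp z\mid P$ for all $z\notin De(K)\cup P$, and is a child of every node of $P$. Consequently every descendant of $K$ in $G'$ lies in $De(K)$.*

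**Proof** The independence follows from (F2) with $w=t$. Since $P\subseteq V$, each $p\in P$ is adjacent to $x$ in $G'$. Suppose that $x\to p$ in $G'$, and take the last such $p$ in a topological order of $G'$.

The essential graph of $G[V]$, which is also that of $G'[V]$, contains $p\to t$, and all its arrows into $t$ come from $P$. By Theorem 4.1 of Andersson et al. (1997), it contains one of four configurations.

- $q\to p\to t$, with $q,t$ nonadjacent. Then $q\notin De(K)\cup P$, and $x\to p\leftarrow q$ contradicts $x\perp q\mid P$.
- $p\to t\leftarrow q$, with $p,q$ nonadjacent. In $G$, the set $An(\{p,q\})\setminus\{p,q\}$ separates $p$ from $q$ and omits $x$. In $G'$ the path through $x$ is active given this set, a contradiction.
- $p\to q\to t$.
- $p-q_1\to t$ and $p-q_2\to t$, with $q_1,q_2$ nonadjacent.

In the last two cases $p$ has a child in $P$ in $G'$. That node is also a child of $x$, contrary to the choice of $p$. Finally, directed paths from $K$ in $G'$ avoid $P$, so they cannot reach a node $z$ as above. ■

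**Lemma 4** *Let $ab$ be an edge of $K$, and suppose that $a,b\in V$ or $t\notin U_{ab}$. Then no node of $U_{ab}$ descends in $G'$ from a common child $y$ of $a$ and $b$.*

**Proof** Let $v$ be the first such node in a topological order of $G_{ab}$. By Lemma 3, $v\in De(K)\setminus\{a,b\}$. Put $Z=Pa(v)\cup P$, computed in $G_{ab}$. Then $Z\subseteq U_{ab}$, and $Z$ contains no $G'$-descendant of $y$. Since $v$ is not a common child in $G_{ab}$, we may assume $a\notin Z$.

Put $w=a$ if $a,b\in V$, and $w=t$ otherwise. By (F5), $w$ is neither in $Z$ nor a descendant of $v$ in $G_{ab}$, so $w\perp v\mid Z$. If $w\ne a$, a directed path runs from $a$ to $w$ through nodes outside $U_{ab}$, so $w\not\perp a\mid Z$. These outcomes also hold in $G'$. There, appending the directed path $a\to y\to\dots\to v$ gives an active walk from $w$ to $v$, a contradiction. ■

**Lemma 5** *If $V$ splits $\{a,b\}\subseteq K$, then $a,b$ are adjacent in $G'$ exactly when they are in $G$. If they are nonadjacent, they have no common child in $K$ in $G'$.*

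**Proof** For a nonadjacent pair, use Lemma 1 with $A\supseteq K$ and Lemma 2(i).

Let $ab$ be an edge. We may assume $a,b\notin V$. Take $w\in V$, $A$ and an induced $Q$ from Lemma 1. If $t\in U_{ab}$, choose $w=t$ and $A=An(\{a,b\})\cup D$ as in (S1). Put $A'=An'(A)$.

The path $Q+b$ is induced, so $w\not\perp b\mid A'\setminus(Q+b)$ in $G$, and hence in $G'$. Thus $b$ has a neighbour on $Q$ in $M'(A')$. By Lemma 2(i) applied to $Q-a$, this neighbour is $a$. So in $G'$ either $a,b$ are adjacent, or they have a common child $y$ with a descendant $v\in A$.

If $t\notin U_{ab}$, Lemma 4 excludes the second case. Otherwise $v\in D$ by Lemma 3. The call at $t$ and (F2) then give $v\perp b\mid P+a$ in $G'$. This contradicts the directed path from $b$ through $y$ to $v$, which avoids $P+a$. ■

**Lemma 6** *Let $z\in De(K)\setminus K$ be adjacent to all nodes of $P$, and suppose that $z\in An'(K)$. Then in $G$ some ancestor $h\notin K$ of $z$ has two nonadjacent parents in $K$ that $V$ does not split.*

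**Proof** In a topological order of $G$, take the first ancestor $h$ of $z$ in $De(K)\setminus K$ with $P\subseteq Pa(h)$.

Suppose that $h$ has a parent $b\in De(K)\setminus K$. Then some $p\in P$ is not a parent of $b$, and $b$ has no child in $A=An(K+b)$. Lemma 2(ii), with $Q$ the single node $p$, contradicts $z\in An'(K)$. So there is no such parent, and $h$ has a parent $x\in K$.

Suppose next that $h$ has a parent $b\notin De(K)\cup P$. Then $b$ has no neighbour in $K$ in $M(An(K+b))$. Lemma 2(ii), with $Q$ a shortest path in $K$ from $t$ to $x$, gives the same contradiction.

Thus $P\subseteq Pa(h)\subseteq P\cup K$. Since $K+h$ is not free, $h$ has two nonadjacent parents in $K$. If $V$ split them, Lemma 1 with $A\supseteq K$ and Lemma 2(ii) would again give $z\notin An'(K)$. ■

**Proof of Theorem 1(ii)** Let $G'$ agree with $G$ on $V$. It has the same inner nodes, with the same neighbours. By ripeness, the arrows of $L(G)$ are essential in $G'$. It remains to show that each local component $K$ is free in $G'$.

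By Lemma 5, $G'[K]$ is connected and has no v-structure. By Lemma 3, its nodes are children of all nodes of $P$. Suppose that $z\to x$ in $G'$, with $x\in K$ and $z\notin K\cup P$. Then $z\in De(K)$ by Lemma 3. If $z$ were not adjacent to some $p\in P$, we would have $p\perp z\mid An(K+z)\setminus\{p,z\}$ in $G$, while $p\to x\leftarrow z$ is active in $G'$. So Lemma 6 applies and yields an unsplit pair, a contradiction. ■

### A.3 Necessity

We use alternatives obtained by deleting one undirected edge, a device of Zhang et al. (2024).

**Lemma 7** *Let $a\to b$ be an edge of a DAG with $Pa(b)=Pa(a)+a$. Suppose that deleting it changes a test at $w\notin\{a,b\}$. Then some ancestral set $A$ contains $a,b$ but no common child of them, and $M(A)$ contains a path $Q$ as in Lemma 1.*

**Proof** Let the test be $w\perp y\mid Z$. Let $A$ and $A^-$ be the ancestor sets of its nodes before and after the deletion. We must have $b\in A$, so $A=A^-+a$. If $a\notin A^-$, the two moral graphs differ only by the node $a$, attached to the clique $Pa(a)+b$, and the test is unchanged.

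So $A=A^-$, and the moral graphs differ exactly by the edge $ab$. Hence $A$ contains no common child. Some path from $w$ to $y$ in $M(A)-Z$ exists, and every such path uses $ab$. Let $Q$ be the part of one such path before that edge, ending at $a$, say. A node of $Q-a$ adjacent to $b$ would give a path avoiding $ab$. ■

**Lemma 8** *Let $K$ be free, let $t\in V\cap K$, and suppose that $V$ does not split $\{a,b\}\subseteq K$.*

*(i) If $a,b$ are nonadjacent, they are at the same distance from $t$ in $K$, and some unsplit basic pair has both nodes at that distance.*

*(ii) If the pair is basic, there are DAGs agreeing with $G$ on $V$ both with and without the edge $ab$. One of them has an essential arrow into $t$ from a node of $K$.*

**Proof** Let $S$ be the set of common neighbours of $a,b$ in $K$.

(i) By (S2), all paths in $K$ from $t$ to $\{a,b\}$ meet $S$. So $S\neq\emptyset$, and both distances equal $1+\operatorname{dist}(t,S)$. If the pair is not basic, take an induced path $a,x,\dots,b$ in $K-S$. By chordality $x$ is adjacent to all nodes of $S$, so it is at the same distance from $t$. It is not adjacent to $b$.

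Suppose that $w\in V$ splits the edge $ax$, with $A$ and $Q$ as in Lemma 1. Since $b$ is adjacent to a common neighbour of $a$ and $x$, (F5) gives $b\notin U_{ax}$. So $A$ contains no child of $b$. The neighbours of $b$ in $M(A\cup K)$ therefore lie in $P$ or in its own component of $K-\{a,x\}$, and $Q$ avoids both sets. Extend $Q$ to $a$ if it ends at $x$. Lemma 1 now shows that $w$ splits $\{a,b\}$, a contradiction. So the edge $ax$ is unsplit.

(ii) First let $ab$ be an edge. By Lemmas 1 and 7, $G_{ab}-ab$ agrees with $G$ on $V$. By (S1) and (F5), the component of $t$ in $K-\{a,b\}$ meets $S$. In that component, take a shortest path $x_0,\dots,x_m=t$ from $S$ to $t$. After the deletion, $a\to x_0\leftarrow b$ is a v-structure. If $m>0$, the node $x_1$ is nonadjacent to $a$ or to $b$, and the first rule of Meek (1995) orients the whole path towards $t$.

Now let $a,b$ be nonadjacent. Since $S$ separates them, adding $ab$ keeps $K$ chordal, and $S\cup\{a,b\}$ is a clique. Orient this graph without v-structures, starting with $S,a,b$ in that order, and call the resulting DAG on $U$ by the name $H$. Then $H-ab$ is $G$ with $K$ reoriented. By Lemmas 1 and 7, $H$ agrees with $G$ on $V$. The set $K$ is free in $H$, and the set $U_{ab}$ for $H$ is contained in that for $G$. So $V$ does not split the edge $ab$ in $H$, and the first case applies to $H$. ■

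**Proof of Theorem 1(i)** Suppose that a local component $K$, with inner node $t$, contains an unsplit pair. Lemma 8 gives an agreeing DAG with an essential arrow from $K$ into $t$. Since $L(G)$ has no such arrow, $V$ is not decisive. The bound $s$ follows because a decisive set stays decisive when $B$ is added. ■

### A.4 The algorithm

**Lemma 9** *If $a,b\in V$ lie in the component of $t$ in two members of $\mathcal G(V)$, then $R_{ab}$ is the same in both.*

**Proof** The tests defining $R_{ab}$ are tests at $a$ and $b$, so it suffices to compare the sets $U_{ab}$. For an edge, apply Lemma 4 in both directions. For a nonadjacent pair, a node $v\ne a,b$ lies in $U_{ab}$ exactly when it belongs to some set that d-separates $a$ from $b$. Indeed, $An(\{a,b,v\})\setminus\{a,b\}$ is such a set if $v\in U_{ab}$, and otherwise $v$ opens a collider between them. The call at $a$ decides this. ■

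**Lemma 10** *Suppose that no member of $\mathcal G(V)$ has, in the component of $t$, an unsplit pair with both nodes at distance less than $r$ from $t$. Let $H,H'\in\mathcal G(V)$ have components $K,K'$ containing $t$. Let $t=x_0,\dots,x_m$ be an induced path in $K'$ with $1\le m\le r$.*

*Then $x_0,\dots,x_{m-1}\in K$, and each $x_i$ with $i\geq1$ is adjacent in $H$ to an earlier node of the list. If $x_m\notin K$, then $m=r$ and $K$ contains an unsplit pair of neighbours of $x_{m-1}$.*

**Proof** Unprimed notation refers to $H$. The two components have the same parent set $P$. The path has no collider in $H'$, so in both DAGs $t\not\perp x_j\mid Z$ whenever $Z$ avoids $x_0,\dots,x_j$.

Suppose inductively that $X=\{x_0,\dots,x_{j-1}\}\subseteq K$. Taking $Z=P$ shows that $x_j\in De(K)$. Put $A=An(K+x_j)$. Taking $Z=A\setminus(X+x_j)$ shows that $x_j$ has a neighbour in $X$ in $M(A)$. This is an edge of $H$, because $x_j$ either lies in $K$ or has no child in $A$. In particular, each $x_i\in X$ is within distance $i$ of $t$ in $H[X]$.

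Suppose that $x_j\notin K$. Reorient $K'$ with $x_j$ first, so that $x_j\in An'(t)$. Since $P\subseteq V$, the node $x_j$ is adjacent to all nodes of $P$ in $H$ too. Lemma 6 gives an ancestor $h\notin K$ of $x_j$ with an unsplit nonadjacent pair of parents $u,v\in K$.

If $u$ were neither in $X$ nor adjacent to it, we could apply Lemma 2(ii) with the ancestral set $An(K)$, with $b=u$, and with a shortest path in $H[X]$ from $t$ to a parent of $x_j$. This would give $x_j\notin An'(K)$, which is false. The same argument applies to $v$. So their common distance from $t$ (Lemma 8(i)) is at most $j$. By hypothesis it is at least $r$. Hence $j=m=r$, and both nodes are adjacent to $x_{m-1}$. ■

**Proof of Theorem 2** If Step 1 returns $L_0$, then by Theorem 1 the set $V$ is decisive for a member of $\mathcal G(V)$. Since $G$ agrees with that member, $L(G)=L_0$. The algorithm returns at the latest when $V_0=U$.

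Now let $V_0$ be ripe, so that $G\in\mathcal G(V)$ throughout.

*Step 3 always succeeds.* By Lemma 8(i), the hypothesis of Lemma 10 holds for $V^-$ and the chosen $t$ and $r$. It remains true as $V$ grows. Let $K$ be the component of $t$ in $G$. Call a node *anchored* if it ends an induced path from $t$ in $K$ that either has length less than $r$, or has length $r$ and penultimate node $c_a$ or $c_b$.

Apply Lemma 10 with $H=G$ to the two paths chosen in Step 2. If $a$ or $b$ lies outside $K$, it gives a pair in $K$, unsplit by $V^-$, of neighbours of $c_a$ or of $c_b$. Otherwise $\{a,b\}$ itself is unsplit by $V^-$ in $G$: Lemma 8(ii), applied to the chosen member, shows that its adjacency is undetermined, which Lemma 5 forbids for a split pair.

In either case we have an unsplit pair $e\subseteq K$, and Step 2 calls both its nodes. Each $u\in e$ is anchored, by a shortest path from $t$ to $u$ within the corresponding set $\{x_0,\dots,x_{m-1},u\}$.

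After Step 2, apply Lemma 10 to these anchoring paths, with $H'=G$ and any $H\in\mathcal G(V)$. Its exceptional case cannot occur, because all neighbours of $c_a$ and $c_b$ have been called. So $e$ lies in the component of $t$ in $H$, as Step 3 requires.

*The cost of Part 2.* Every pair chosen in Step 3 lies in a local component of $G$. So $R_e$ contains a node, uncalled when the round began, of a fixed set attaining $s$. A node is certainly called once it has belonged to $R_e$ in $\ell=\lceil\log_2n\rceil+1$ rounds. Hence there are at most $s\ell$ rounds. In each, Step 2 makes at most $2\Delta+4$ calls, and Step 4 makes at most $\lambda(R_e)=\sum_{w\in R_e}\lambda(w)$ calls in expectation.

Fix a pair $e$ in a local component. Let $\sigma$ be the sum of the success probabilities of the coins tossed so far for nodes of $R_e$. While all these coins have failed, $\lambda(R_e)\le1+\sigma$. Since $(1-p)\exp(p)\le1$, the process $\mathbf 1\{\text{all failed}\}\exp(\sigma)$ is a nonnegative supermartingale. It therefore reaches $n^3$ with probability at most $n^{-3}$.

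By a union bound, with probability at least $1-1/n$ every round has $\lambda(R_e)\le1+3\ln n$. In the remaining event at most $n$ nodes are called. So the expected cost is at most
$$C=s\ell(2\Delta+5+3\ln n)+1,$$
and it is zero if $s=0$.

*The total cost.* Stage $i$ of Part 1 costs at most $2^{i+1}$ calls. Once $2^i\ge\max(N,4C)$, Markov's inequality shows that each stage is abandoned with probability at most $1/4$. The expected total is $O(N+C)$. ■

### A.5 The remaining results

**Proof of Corollary 5** Here $K=U$ and every $V\supseteq B$ is ripe. Moral graphs are induced subgraphs of the skeleton, so by Lemma 1 the condition in (S2) is also necessary.

In a tree, every node splits every pair except possibly those at distance two. Such a pair is split by $w$ exactly when its nodes have different distances from $w$. If any two nodes have the same distances to $V$, then so do the two nodes next to the midpoint of the path between them. This proves (i).

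In a 2-connected graph, (F5) gives $U_{ab}=\{a,b\}$ for every edge, so $V$ must be a vertex cover. Two nodes outside a vertex cover are split by any node adjacent to exactly one of them. If their neighbourhoods coincide, no third node splits them. This proves (ii). ■

**Proof of Theorem 3** (i) Let $G_0$ be the complete binary tree directed away from its root $T$. It has $(n+1)/4$ pairs of sibling leaves, and on $G_0$ the algorithm must call a node of each.

For such a pair $a,b$ with parent $c$, apply Lemma 8 with $V=U\setminus\{a,b\}$. Its proof produces the DAG with $a\to c\leftarrow b$ and all other edges directed away from $c$. All its arrows are essential, so $s=0$. The algorithm runs on it as on $G_0$ until it calls $a$ or $b$. For a uniformly random pair this takes at least $(n+1)/8$ calls on average.

(ii) Let $G_0$ consist of $T\to x\to c$ and a clique $D$ of $\Delta-1$ children of $c$. By Theorem 1 and (S1), on $G_0$ the algorithm must call a node of every pair in $D$.

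For such a pair $a,b$, order $D$ with $a,b$ first and delete their edge. By Lemma 7 this changes no call outside $\{a,b\}$, since the path $Q$ would have to pass through the common neighbour $c$. In the new network the local component is the tree on $\{T,x,c,a,b\}$. The set $B=\{T,x\}$ is ripe, and $B+a$ splits all pairs. In any ordering of $D$, the first node of a uniformly random pair has expected position $(|D|+1)/3=\Delta/3$. ■

**Proof of Theorem 4** Let $t\in K$ be inner. If the bound fails, some node of $K$ is at distance more than $\rho+2$ from $V$. It belongs to a connected triple $\{a,b,c\}\subseteq K$ in which no node is called or conditioned on.

Form $H$ from $G$ by contracting the triple to $c$, and then restoring $a,b$ as children of all nodes of $P$, otherwise adjacent only to each other and to $c$. The new skeleton on $K$ is chordal. Orient it without v-structures, so that $K$ is free in $H$.

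Consider a test $w\perp y\mid Z$ that was read. Its ancestor set meets $K$ in $G$ exactly when it does in $H$. If it does not, the outcome is unchanged. If it does, (F4) lets us add $K$, which gives the same set $A$ in both DAGs. The moral graph for $H$ on $A$ is that for $G$ with the triple contracted, and with $a,b$ attached to the clique $P+c$. Since $Z+w$ avoids the triple, the outcome is again unchanged.

In $H$, Lemma 1 shows that only $a$ and $b$ split the edge $ab$. Lemma 8 therefore gives a DAG with the same outcomes on all tests read and with an essential arrow from $K$ into $t$. Its local network differs from $L(G)$, contradicting correctness. ■
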